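\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}_K}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}
\begin{frontmatter}

\title{Exact input--to--state stability conditions for physics--guided neural network feedforward controllers with given Lipschitz bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A physics--guided neural network (PGNN) feedforward controller adds a neural layer to a physical inverse model and feeds its past outputs back to both. For linear physical models, Bolderman et al.\ gave a sufficient condition for input--to--state stability (ISS) that uses one Lipschitz constant per network input. We derive necessary and sufficient conditions from the same data. The main result concerns lightly damped models of any order. Sufficiently near an undamped model that is nonresonant and nondegenerate, all layers with the given constants yield ISS if and only if all linear layers do. For order at least three, these hypotheses hold at almost every boundary point of the stability region. For arbitrary linear physical models, we prove that ISS for all layers is equivalent to contraction over some finite horizon, and we give a sufficient frequency--domain test that contains the earlier condition. In examples of order two and of every odd order from three, the certified constants exceed those of any common Lyapunov function, and hence of the joint spectral radius test, by an arbitrarily large factor.
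\end{abstract}

\end{frontmatter}

\section{Introduction}
Precision motion systems owe much of their tracking accuracy to feedforward controllers, which pass the reference through an inverse model of the plant. Physics--guided neural networks (PGNNs) refine such a model by adding a neural network (NN) layer to a physics--based layer~\cite{Bolderman}. When the model depends on past inputs, the controller is a nonlinear recursion whose stability must be certified before use. This is hardest for flexible mechanics, because lightly damped antiresonances of the plant become poles of the inverse close to the unit circle. A conservative certificate then leaves the NN layer little room to learn.

Bolderman et al.~\cite[Theorem~4.1]{Bolderman} certify input--to--state stability (ISS) from the coefficients $a$ of a linear physical model and a vector $K$ of Lipschitz constants of the NN layer, refining the scalar bound in~\cite{Bonassi}. Their proof uses one quadratic Lyapunov function for all layers. The best possible test of this kind allows nonquadratic functions and amounts to a joint spectral radius condition~\cite{Molchanov}. It is exact for a layer that may change at every sample, whereas a trained layer is fixed. Other approaches impose matrix inequalities on the individual weights~\cite{DAmico,Pauli,Ravasio} or use special architectures~\cite{Zhang}, and so require more information than $(a,K)$.

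For a nonlinearity of one scalar argument, time invariance is exploited by Zames--Falb multipliers~\cite{Zames,Willems}, by lifting and interpolation~\cite{VanScoy}, and by the stronger copositive multipliers recently found by Kharitenko~\cite{Kharitenko}. These tests are sufficient conditions. The multivariable Zames--Falb theory concerns gradient maps~\cite{Safonov}, and does not cover a general function of several delayed signals. The best one could hope for is that it suffices to check linear layers, as in Kalman's conjecture. In discrete time, however, that conjecture fails already at order two~\cite{Heath,Seiler}. A positive result for difference equations is known under a condition on the entrywise absolute value of the Jacobian~\cite{Cima}, which is far from necessary for oscillatory models.

We show that checking linear layers is nevertheless exact for sufficiently lightly damped models of any order, under nonresonance and nondegeneracy assumptions. We know of no earlier result of this kind for nonlinearities of several delayed arguments.

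\begin{remark}
Relative to~\cite{Bolderman}, and for linear physical models, the contributions are: $i)$ a necessary and sufficient eigenvalue test near nonresonant, nondegenerate undamped models, which also gives the exact worst--case decay rate (Theorem~\ref{th:light}); $ii)$ a necessary and sufficient, but computationally expensive, condition for all models (Theorem~\ref{th:exact}); $iii)$ a sufficient frequency--domain test that contains the condition of~\cite{Bolderman} (Theorem~\ref{th:freq}); $iv)$ examples with an unbounded gain over all common Lyapunov functions. Necessity always refers to the class of all layers with bound $K$.
\end{remark}

Sec.~\ref{sec:prelim} fixes the setting and states the problem. Sec.~\ref{sec:general} treats general physical models and Sec.~\ref{sec:light} lightly damped ones. Examples follow in Sec.~\ref{sec:examples} and conclusions in Sec.~\ref{sec:conclusions}. The proofs are collected in the appendices.

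\section{Preliminaries}
\label{sec:prelim}
Absolute values, signs and inequalities of vectors are taken entrywise. We write $\|\cdot\|$ for the maximum norm, $\mathbf 1$ for the vector of ones and $\jj$ for the imaginary unit.

\subsection{PGNN feedforward control preliminaries}
Let $u(k)$ be the feedforward input, $x(k)=[u(k-1),\dots,u(k-n)]^T$, and let $\phi_r(k)$ collect the reference samples. A PGNN controller with linear physical model is
\begin{equation}
\label{eq:pgnn}
u(k)=a^Tx(k)+\theta_r^T\phi_r(k)+f_{\textup{NN}}\big(\phi_r(k),x(k)\big).
\end{equation}
Given $K\in\R^n_{\ge0}$, we call a function $f_{\textup{NN}}$ an \emph{admissible layer} if $f_{\textup{NN}}(0,0)=0$ and, for some $K_r$ and all arguments,
\begin{equation}
\label{eq:lip}
|f_{\textup{NN}}(\phi,x)-f_{\textup{NN}}(\phi',x')|\le K_r^T|\phi-\phi'|+K^T|x-x'|.
\end{equation}
These are the only properties of the layer used in~\cite[Theorem~4.1]{Bolderman}, where $x$, $a$, $K$ and $n$ are called $\phi_{u_{\textup{ff}}}$, $\hat\theta_{u_{\textup{ff}}}$, $K_{u_{\textup{ff}}}$ and $n_b-1$.

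Let $A=A(a)$ be the companion matrix with first row $a^T$ and characteristic polynomial $p_a(z)=z^n-\sum_{i}a_iz^{n-i}$, and let $B=[1,0,\dots,0]^T$. The function $f=f_{\textup{NN}}(0,\cdot)$ belongs to
\[
\F:=\big\{f:\R^n\to\R \;\big|\; f(0)=0,\ |f(x)-f(x')|\le K^T|x-x'|\ \ \forall x,x'\big\},
\]
and~\eqref{eq:pgnn} takes the form
\begin{equation}
\label{eq:ss}
x(k+1)=T_f\big(x(k)\big)+Bd(k),\qquad T_f(x):=Ax+Bf(x),
\end{equation}
with $|d(k)|\le(|\theta_r|+K_r)^T|\phi_r(k)|$. The map $T_f$ has Lipschitz constant $L:=\max\{1,\|a\|_1+\|K\|_1\}$. Following~\cite{Jiang}, the controller is ISS if
\[
\|x(k)\|\le\kappa_1(\|x(0)\|,k)+\kappa_2\big(\textstyle\sup_l\|\phi_r(l)\|\big)
\]
for a $\mathcal{KL}$--function $\kappa_1$ and a $\mathcal K$--function $\kappa_2$. ISS of~\eqref{eq:ss} with respect to $d$ is defined in the same way. We speak of \emph{gain} $\Gamma$ if $\kappa_2(s)=\Gamma s$.

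\begin{definition}
The pair $(a,K)$ is \emph{absolutely ISS} if~\eqref{eq:pgnn} is ISS for every $\theta_r$ and every admissible layer. It is \emph{linearly stable} if $A(a+\delta)$ is Schur whenever $|\delta|\le K$.
\end{definition}
Absolute ISS implies linear stability, since the layers $\delta^Tx$ are admissible.

\subsection{ISS based on a common Lyapunov function}
The condition of~\cite[Theorem~4.1]{Bolderman} asks for $P\succ0$ and $\beta>0$ such that $Q:=P-A^TPA\succ0$ and
\begin{equation}
\label{eq:old}
K^TK<\frac{(1-\beta)\lambda_{\min}(Q)}{c_\beta},\qquad c_\beta:=B^TPB+\frac{\|A^TPB\|_2^2}{\beta\lambda_{\min}(Q)}.
\end{equation}
Then $V(x)=x^TPx$ is a \emph{common Lyapunov function}. By this we mean a continuous, positive definite, radially unbounded $V$ with $V(T_f(x))-V(x)\le-\kappa_3(\|x\|)$ for all $x$, all $f\in\F$ and one $\mathcal K$--function $\kappa_3$. Such a function exists exactly when the matrices $A(a+\delta)$, $|\delta|\le K$, have joint spectral radius below one~\cite{Molchanov}.

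\subsection{Problem statement}
Parametric resonance limits every test of this type. Define
\[
\alpha(\omega):=1-\sum_{i=1}^na_ie^{-\jj i\omega}.
\]
\begin{proposition}[Limit of common Lyapunov functions]
\label{prop:common}
Suppose that $|\alpha(3\omega)|\ge12|\alpha(\omega)|>0$ and $\|K\|\ge3|\alpha(\omega)|$ for some $\omega$. Then no common Lyapunov function exists.
\end{proposition}
\begin{proof}
See~\ref{app:common}.
\end{proof}
At a lightly damped mode, $|\alpha(\omega)|$ is small. However, the destabilizing gain behind Proposition~\ref{prop:common} varies in time, and a fixed layer may be unable to produce it. \emph{The problem addressed here is to characterize the pairs $(a,K)$ that are absolutely ISS, and to make this characterization explicit for lightly damped physical models.}

\section{ISS conditions for general physical models}
\label{sec:general}
\subsection{An exact finite--horizon condition}
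The outputs $w_k$ of a fixed layer satisfy the Lipschitz bound for every pair of time instants. Accordingly, for $N\ge1$ we define
\begin{equation}
\label{eq:gamma}
\begin{aligned}
\gamma_N:=\max\ &\|x_N\|\quad\text{subject to}\quad\|x_0\|\le1,\quad x_{k+1}=Ax_k+Bw_k,\\
&|w_k|\le K^T|x_k|,\quad|w_k-w_l|\le K^T|x_k-x_l|,\quad0\le k,l<N.
\end{aligned}
\end{equation}
This is a mixed--integer linear program whose size is independent of the width and depth of the network.

\begin{theorem}[Exact ISS condition]
\label{th:exact}
For every $a\in\R^n$ and $K\in\R^n_{\ge0}$, the following are equivalent:
\begin{enumerate}
\item[(a)] $(a,K)$ is absolutely ISS;
\item[(b)] $T_f^k(x)\to0$ as $k\to\infty$, for all $f\in\F$ and $x\in\R^n$;
\item[(c)] $\gamma_N<1$ for some $N$;
\item[(d)] there is $\Gamma\ge1$ such that~\eqref{eq:ss} is ISS with respect to $d$, with gain $\Gamma$, for every finite ReLU network $f\in\F$.
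\end{enumerate}
Under (c), all solutions of~\eqref{eq:ss} with $f\in\F$ satisfy
\begin{equation}
\label{eq:bound}
\|x(k)\|\le L^N\gamma_N^{\lfloor k/N\rfloor}\|x(0)\|+\frac{2NL^{2N}}{1-\gamma_N}\sup_l|d(l)|.
\end{equation}
Under (d), $\gamma_N\le\frac12$ for $N=n\lceil4(1+L)^3\Gamma^3\rceil^n$.
\end{theorem}
\begin{proof}
See~\ref{app:exact}.
\end{proof}
Replacing a function class by interpolation conditions is an idea from performance estimation~\cite{Taylor}, used for absolute stability in~\cite{VanScoy}. The step from (b) to (c) adapts a compactness argument that is standard for linear inclusions~\cite{Gurvits}.

\subsection{A frequency--domain condition}
Solving~\eqref{eq:gamma} can be expensive. A cheaper test follows by comparing $f$ with its restriction to the diagonal $\R\mathbf 1$, which has a scalar potential. For integers $s,t$, let
\[
\Psi_{st}(\omega):=\re\big[\alpha(\omega)(e^{\jj s\omega}-e^{\jj t\omega})\big]-\sum_{i=1}^nK_i\big(2-\cos((i-s)\omega)-\cos((i-t)\omega)\big).
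\]
\begin{theorem}[Frequency--domain ISS test]
\label{th:freq}
Let $A$ be Schur. Suppose that finitely many numbers $q_{st}\ge0$ satisfy
\begin{equation}
\label{eq:freq}
|\alpha(\omega)|^2-\|K\|_1^2+\sum_{s,t}q_{st}\Psi_{st}(\omega)>0\qquad\text{for all }\omega\in\R.
\end{equation}
Then $(a,K)$ is absolutely ISS. Moreover, \eqref{eq:old} implies~\eqref{eq:freq} with all $q_{st}=0$.
\end{theorem}
\begin{proof}
See~\ref{app:freq}.
\end{proof}
Condition~\eqref{eq:freq} is affine in the $q_{st}$. For $q_{st}=0$ it is the classical small--gain test. The other terms extend the argument of Jury and Lee~\cite{Jury} to a function of several delayed signals.

\section{Exact ISS conditions for lightly damped physical models}
\label{sec:light}
We now consider models $a$ close to a model $a^\circ$ with undamped modes. Any number of damped modes may be present as well.

\begin{assumption}[Nonresonance]
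\label{as:nonres}
All roots of $p_{a^\circ}$ lie in the closed unit disc. At least one lies on the unit circle, and those on the circle are simple. If $e^{\pm\jj\omega_1},\dots,e^{\pm\jj\omega_m}$, with $m\ge0$ and $\omega_l\in(0,\pi)$, are the nonreal roots on the circle, then $\omega_1,\dots,\omega_m,\pi$ are linearly independent over $\mathbb Q$.
\end{assumption}

Let $\Lambda$ be the set of roots on the unit circle with nonnegative imaginary part. For $\lambda\in\Lambda$, define
\begin{equation}
\label{eq:xi}
\xi_\lambda:=\frac{[\lambda^{n-1},\dots,\lambda,1]^T}{\lambda\,p_{a^\circ}'(\lambda)},\qquad e_\lambda:=\re\xi_\lambda.
\end{equation}
Implicit differentiation of $p_a(\lambda)=0$ shows that $e_\lambda$ is the gradient of $\log|\lambda|$ with respect to $a$ at $a^\circ$.

\begin{assumption}[Nondegeneracy]
\label{as:nondeg}
For every $\lambda\in\Lambda$, all entries of $e_\lambda$ are nonzero.
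\end{assumption}

To first order, the linear layer that removes the most damping from mode $\lambda$ has the coefficients
\begin{equation}
\label{eq:vertex}
\delta_\lambda:=\operatorname{diag}(\sign e_\lambda)K.
\end{equation}
For $a-a^\circ$ and $K$ small, let $\mu_\lambda$ be the eigenvalue of $A(a+\delta_\lambda)$ nearest to $\lambda$, and put $\bar\mu:=\max_{\lambda\in\Lambda}|\mu_\lambda|$.

\begin{theorem}[Linear layers are the worst case]
\label{th:light}
Let $a^\circ$ satisfy Assumption~\ref{as:nonres}.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:nondeg}, there exist $\varepsilon,c>0$ such that, whenever $\|a-a^\circ\|\le\varepsilon$ and $\|K\|\le\varepsilon$,
\begin{equation}
\label{eq:rate}
\|T_f^k(x)\|\le c\,\bar\mu^k\|x\|\qquad\text{for all }f\in\F,\ x\in\R^n,\ k\ge0.
\end{equation}
Such a pair $(a,K)$ is absolutely ISS if and only if $\bar\mu<1$.
\item[(ii)] Under Assumption~\ref{as:nondeg}, $a^\circ$ has a neighbourhood in which, for every $a$ and \emph{every} $K\in\R^n_{\ge0}$, the pair $(a,K)$ is absolutely ISS if and only if it is linearly stable.
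\item[(iii)] Without Assumption~\ref{as:nondeg}, for every $\sigma>0$ there exist $\varepsilon,c>0$ such that~\eqref{eq:rate} holds with $\bar\mu+\sigma\|K\|$ in place of $\bar\mu$ whenever $\|a-a^\circ\|\le\varepsilon$ and $\|K\|\le\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
See~\ref{app:light}.
\end{proof}

\begin{remark}
\label{re:generic}
For $n\ge3$, both assumptions hold at almost every boundary point of the set of Schur models, with respect to surface measure. Indeed, outside a set of lower dimension, a boundary point has on the circle either one simple real root, in which case both assumptions hold, or one simple pair $\lambda,\bar\lambda$. In the second case Assumption~\ref{as:nonres} excludes countably many $\lambda$. Write $p_{a^\circ}(z)=(z-\lambda)(z-\bar\lambda)b(z)$ with $b$ monic and $\deg b\ge1$. An entry of $e_\lambda$ vanishes only if $b(\lambda)$ lies on a certain line through the origin. As the coefficients of $b$ vary, $b(\lambda)$ ranges affinely over $\lambda+\R$ or over $\mathbb C$, so each entry excludes at most a hyperplane.
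\end{remark}

\begin{remark}
In~\cite{Bolderman}, $K$ is bounded by the product of the absolute weight matrices, and this product is constrained during training. The same procedure imposes ISS with any absolutely ISS pair $(a,K)$, where $a$ is kept fixed. The threshold in Theorem~\ref{th:light}(i) cannot be raised even for this smaller class of networks: if $|\mu_\lambda|>1$, the single neuron $\tanh(\delta_\lambda^Tx)$ has weight product $K^T$ and makes the origin unstable.
\end{remark}

The proof starts from the viewpoint of averaging~\cite{Sanders}: over a long window, the state stays near a torus. Averaging leaves an error term, which would shift the threshold $\bar\mu<1$. To avoid it, we use that $\delta_\lambda^Tx-f(x)$ is nondecreasing in all directions near $e_\lambda$. The following inequality then fixes the sign of the energy that this function supplies to mode $\lambda$. Its hypotheses allow small errors, while its conclusion has none. Put $\varphi^*:=\frac\pi2\mathbf 1\in\R^m$.

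\begin{lemma}[Robust rearrangement inequality]
\label{le:rearr}
Let $m\ge1$, let $\omega\in\R^m$ be such that $\omega_1,\dots,\omega_m,\pi$ are linearly independent over $\mathbb Q$, and let $0<\nu\le1\le M$. There exist $\eta\in(0,1]$ and $H_0\ge1$ for which the following holds. Let
\[
X(\varphi)=e\cos\varphi_1+e'\sin\varphi_1+Y(\varphi_2,\dots,\varphi_m)\in\R^n,
\]
where $\|e'\|\le M$ and $Y$ is $M$--Lipschitz and $2\pi$--periodic in each argument. Let $g:\R^n\to\R$ be nondecreasing in every direction $v$ with $\|v-e\|\le\nu$. Let $H\ge H_0$, $\varphi^0\in\R^m$ and $\varphi^k=\varphi^0+2k\omega$. Suppose that points $x_k$ and real weights $\ell_k$ satisfy $\sum_{k=0}^{H+1}\ell_k=0$ and
\begin{align*}
\|x_k-X(\varphi^k)\|&\le\eta,&|\ell_k-\cos\varphi_1^k|&\le\eta,&&0\le k<H,\\
\|x_k-X(\varphi^*)\|&\le\eta,&|\ell_k|&\le M,&&k=H,H+1.
\end{align*}
Then $\sum_{k=0}^{H+1}\ell_kg(x_k)\ge0$.
\end{lemma}
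\begin{proof}
See~\ref{app:rearr}.
\end{proof}
Lemma~\ref{le:rearr} takes the place of the scalar rearrangement inequalities of Willems and Brockett~\cite{Willems}. Its first step, the reduction to upper level sets, is standard for stochastic orders~\cite{Kamae}.

\section{Analytical validation}
\label{sec:examples}
Along the ray $K=s\mathbf 1$, let $s^*$ be the supremum of the $s$ for which $(a,K)$ is absolutely ISS. Let $s_{\textup c}$ be the supremum of those for which a common Lyapunov function exists. Condition~\eqref{eq:old} certifies no $s>s_{\textup c}$.

\subsection{Antiresonances and a sampling zero}
The inverse of a plant with $m\ge1$ antiresonances and a sampling zero near $-1$ is modelled by
\[
p_a(z)=(z+r)\prod_{l=1}^m(z^2-2rz\cos\omega_l+r^2),\qquad n=2m+1,\quad r<1.
\]
Let $a^\circ$ correspond to $r=1$, with frequencies as in Assumption~\ref{as:nonres}. Put $\omega_0=\pi$ and $h_l=|p'_{a^\circ}(e^{\jj\omega_l})|$. Since $e^{-\jj n\omega/2}p_{a^\circ}(e^{\jj\omega})$ is real, \eqref{eq:xi} gives
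\[
|e_{\lambda,i}|=\big|\sin\big((\tfrac n2-i)\omega_l\big)\big|/h_l\ne0\qquad\text{for }\lambda=e^{\jj\omega_l}.
\]
Hence Theorem~\ref{th:light}(i) applies. From $\log|\mu_\lambda|=\log r+K^T|e_\lambda|+o(\|K\|)$ we obtain
\begin{equation}
\label{eq:margin}
\lim_{r\uparrow1}\frac{s^*}{1-r}=\min_{0\le l\le m}\frac{h_l}{\sum_{i=1}^n|\sin((\frac n2-i)\omega_l)|}.
\end{equation}
For $l\ge1$, $|\alpha(\omega_l)|/(1-r)\to h_l$, while $|\alpha(3\omega_l)|$ has a positive limit. Proposition~\ref{prop:common} thus gives $\limsup_{r\uparrow1}s_{\textup c}/(1-r)\le3h$, where $h=\min_{l\ge1}h_l$.

Suppose that $\omega_1,\dots,\omega_m\le\bar\omega\le1$. Then $h\le4\bar\omega$ and $h_0\ge3$, and for $l\ge1$ the denominator in~\eqref{eq:margin} is at most $n^2\bar\omega/2$. Every quotient in~\eqref{eq:margin} is therefore at least $2h/(n^2\bar\omega)$, so
\[
\liminf_{r\uparrow1}\frac{s^*}{s_{\textup c}}\ge\frac{2}{3n^2\bar\omega}.
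\]
At each odd order $n\ge3$, the gain is unbounded under fast sampling, $\bar\omega\to0$.

\subsection{A second--order model with explicit constants}
Let $n=2$ and $0<3\alpha(0)\le1-|a_2|$, which makes $A$ Schur. Direct computation gives
\begin{align*}
\Psi_{01}(\omega)&=(1-\cos\omega)\big[2-\alpha(0)+2a_2\cos\omega-K_1-K_2(3+2\cos\omega)\big]\\
&\ge5(1-\cos\omega)\big(\alpha(0)-\|K\|_1\big).
\end{align*}
If $\|K\|_1<\alpha(0)$, then~\eqref{eq:freq} holds for large $q_{01}$. Otherwise a linear layer creates the eigenvalue $1$. Hence
\[
(a,K)\text{ is absolutely ISS}\iff K_1+K_2<1-a_1-a_2.
\]
For instance, let $0<\omega\le0.2$ and $a=[(1+b)\cos\omega,\,-b]^T$, with $b$ defined by $1-b=3(1+b)(1-\cos\omega)$. Then $|\alpha(\omega)|=3\alpha(0)\sin\omega$ and
\[
|\alpha(3\omega)|\ge4\alpha(0)\cos\omega\,(1+\cos\omega)\ge12|\alpha(\omega)|.
\]
Proposition~\ref{prop:common} yields $s^*/s_{\textup c}\ge1/(18\omega)$. By Theorem~\ref{th:freq}, condition~\eqref{eq:old} requires $\|K\|_1<3\omega\,\alpha(0)$. At $\omega=0.01$ the exact margin is thus more than $33$ times the one given by~\eqref{eq:old}, whatever $P$ and $\beta$ are used.

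\subsection{Both assumptions are needed}
We use periodic solutions, in the spirit of~\cite{Heath,Seiler}. If $\omega/\pi\in(0,1)$ is rational and $\varphi$ is generic, then $u(k)=\cos(\omega k+\varphi)$ takes distinct nonzero values over one period. So there is $C$ such that every sequence with that period and with modulus at most $h$ is a $Ch$--Lipschitz function of $u(k-1)$ that vanishes at zero. The function can be taken piecewise linear, and is then a ReLU network.

\emph{\textbf{Resonance:}} let $p_a(z)=(z+b)(z^2+r^2)$ with $0<b<1$, and $\omega=\pi/2$. At $r=1$ we have $e_\lambda=[b,-1,-b]^T/(2+2b^2)$, so Assumption~\ref{as:nondeg} holds. Since $|\alpha(\omega)|\le3(1-r)$, some layer with $K=[3C(1-r),0,0]^T$ sustains $u$. Yet $\bar\mu<1$ if $b<1/(3C)$ and $r<1$ is close to $1$. Theorem~\ref{th:light}(i) therefore fails without the independence condition in Assumption~\ref{as:nonres}.

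\emph{\textbf{Degeneracy:}} at $a^\circ=[2\cos\omega^\circ,-1]^T$ with $\omega^\circ/\pi\in(0,1)$ irrational, Assumption~\ref{as:nonres} holds and $e_\lambda=[0,-\frac12]^T$. Take $a=[2\cos\omega,-b]^T$ arbitrarily close to $a^\circ$, with $\omega/\pi$ rational and $b<1$. Then $u(k)-a^Tx(k)=-(1-b)u(k-2)$. So $u$ is sustained with $K_2$ just below $1-b$ and $K_1=C(1-b-K_2)$, although $\bar\mu=\sqrt{b+K_2}<1$. Theorem~\ref{th:light}(i) therefore fails without Assumption~\ref{as:nondeg}.

\section{Conclusions}
\label{sec:conclusions}
We characterized the Lipschitz bounds that guarantee ISS of a PGNN feedforward controller with a linear physical model. Near nonresonant, nondegenerate undamped models, the worst layer is linear, and the resulting margin can be arbitrarily larger than that of any common Lyapunov function. We have not estimated the size of the neighbourhood in Theorem~\ref{th:light}, which may be small. For a given numerical model, Theorems~\ref{th:exact} and~\ref{th:freq} provide the certificate. The results concern ISS and not incremental ISS, and a particular network may be ISS even when its pair $(a,K)$ is not absolutely ISS.

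\appendix

\section{Proof of Proposition~\ref{prop:common}}
\label{app:common}
\begin{proof}
Choose $i$ with $K_i=\|K\|$. Put $\alpha_1=e^{\jj i\omega}\alpha(\omega)$, $\alpha_3=e^{3\jj i\omega}\alpha(3\omega)$ and $c=-\im\alpha_1/(\alpha_3-\alpha_1)$, so that $|c|\le1/11$. With $t=\omega k$, define
\[
u(k)=\sin t+\re\big[c(e^{3\jj t}-e^{\jj t})\big],\qquad w(k)=u(k)-a^Tx(k).
\]
Since $c\alpha_3=c\alpha_1-\im\alpha_1$,
\[
w(k+i)=(\re\alpha_1)\sin t+(\im\alpha_1)(\cos t-\cos3t)+\re\big[c\alpha_1(e^{3\jj t}-e^{\jj t})\big].
\]
Using $|e^{3\jj t}-e^{\jj t}|=2|\sin t|$, we get $|u(k)|\ge\frac9{11}|\sin t|$ and
\[
|w(k+i)|\le\big(\sqrt5+\tfrac2{11}\big)|\alpha_1||\sin t|\le3|\alpha_1||u(k)|\le K_i|u(k)|.
\]
Thus $x(k+1)=A(a+\delta(k))x(k)$ with $|\delta(k)|\le K$, and a common Lyapunov function would force $u(k)\to0$. But $\alpha(3\omega)\ne\alpha(\omega)$ implies $\omega\notin\pi\mathbb Z$, so $\sin(\omega k)\not\to0$.
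\end{proof}

\section{Proof of Theorem~\ref{th:exact}}
\label{app:exact}
\begin{proof}
Every trajectory of $T_f$ with $f\in\F$ and $\|x_0\|\le1$ is feasible in~\eqref{eq:gamma}. Conversely, for feasible $(x_k,w_k)$, McShane's extension~\cite{McShane}
\[
f(x)=\min\Big\{K^T|x|,\ \min_{0\le k<N}\big(w_k+K^T|x-x_k|\big)\Big\}
\]
lies in $\F$ and satisfies $f(x_k)=w_k$. It is a finite ReLU network, because absolute values and minima are. So $\gamma_N$ is the largest value of $\|T_f^N(x)\|$ over $f\in\F$ and $\|x\|\le1$, and a ReLU network attains it. Moreover, $\F$ is invariant under the scaling $f\mapsto f(s\,\cdot)/s$, $s>0$. Hence $\|T_f^N(x)\|\le\gamma_N\|x\|$ for all $x$.

\emph{(a)$\Rightarrow$(b).} Take $f_{\textup{NN}}(\phi,x)=f(x)$ and $\phi_r=0$.

\emph{(b)$\Rightarrow$(c).} By the Arzel\`a--Ascoli theorem, $\F$ is compact under locally uniform convergence. The open sets $\{(f,x):\|T_f^k(x)\|<\frac12\}$, $k\ge1$, cover $\F\times\{\|x\|=1\}$, so those with $k\le k_0$ do, for some $k_0$. By scaling, the norm of every state is halved within $k_0$ steps. Thus $\gamma_N\le L^{k_0}2^{-\lfloor N/k_0\rfloor}\to0$.

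\emph{(c)$\Rightarrow$(a), (d).} Let $\bar d=\sup_l|d(l)|$. For $0\le i\le N$, the Lipschitz property gives $\|x(k+i)-T_f^i(x(k))\|\le NL^N\bar d$. Therefore
\[
\|x(k+N)\|\le\gamma_N\|x(k)\|+NL^N\bar d,\qquad\|x(k+i)\|\le L^N\|x(k)\|+NL^N\bar d.
\]
Iterating the first bound and then applying the second proves~\eqref{eq:bound}. This gives (d), and also (a) by the bound on $d$ below~\eqref{eq:ss}.

\emph{(d)$\Rightarrow$(c).} Let $c=(1+L)\Gamma$ and $N=n\lceil4c^3\rceil^n$, and suppose $\gamma_N>\frac12$. Take a ReLU network $f\in\F$ and a trajectory $x_k=T_f^k(x_0)$ with $\|x_0\|\le1$ and $\|x_N\|>\frac12$. Any state $x$ can be reached from zero in $n$ steps with $|d|\le(1+L)\|x\|$, by letting $u$ run through the entries of $x$. So (d) gives $\|T_f^k(x)\|\le c\|x\|$ for all $k$ and $x$. It follows that $1/(2c)<\|x_k\|\le c$ for $0\le k\le N$.

Split $[-c,c]^n$ into $\lceil4c^3\rceil^n$ cubes of side at most $h=1/(2c^2)$. Two of the points $x_0,x_n,x_{2n},\dots,x_N$ share a cube, say $x_k$ and $x_l$ with $l\ge k+n$. Repeat $u(k),\dots,u(l-1)$ periodically. The states of this periodic sequence are within $h$ of $x_k,\dots,x_{l-1}$, so it solves~\eqref{eq:ss} with $|d|\le Lh$. It visits $x_l$ infinitely often. Hence (d) gives $\|x_l\|\le\Gamma Lh\le1/(2c)$, a contradiction.
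\end{proof}

\section{Proof of Theorem~\ref{th:freq}}
\label{app:freq}
\begin{proof}
Let $f\in\F$, $u\in\ell_2(\mathbb Z)$, $w(k)=f(x(k))$ and $u_i=u(\cdot-i)$. Then $\|w\|_2^2\le\|K\|_1^2\|u\|_2^2$. Define $\Phi(y)=\int_0^yf(v\mathbf 1)\,dv$. At each time instant,
\begin{align*}
w\,(u_s-u_t)-\Phi(u_s)+\Phi(u_t)&=\int_{u_t}^{u_s}\big(w-f(v\mathbf 1)\big)\,dv\\
&\le\frac12\sum_iK_i\big[(u_i-u_s)^2+(u_i-u_t)^2\big],
\end{align*}
because $|w-f(v\mathbf 1)|\le\sum_iK_i|u_i-v|$. Sum over time. The $\Phi$--terms are summable and cancel, since $|\Phi(y)|\le\|K\|_1y^2/2$. Multiply the resulting inequalities by $q_{st}$ and add them to the bound on $\|w\|_2^2$. If $u$ solves~\eqref{eq:ss}, the Fourier transforms satisfy $\hat w=\alpha\hat u-\hat d$. Parseval's identity then gives $c_1\|u\|_2^2\le c_2\|u\|_2\|d\|_2$. Here $c_1>0$ is the minimum of the left side of~\eqref{eq:freq}, and $c_2=2\max|\alpha|+2\sum q_{st}$. So $\|u\|_2\le c\|d\|_2$ with $c=c_2/c_1$ independent of $f$.

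We remove the hypothesis $u\in\ell_2$ by the homotopy argument of~\cite{Megretski}. Call $\tau\in[0,1]$ good if, for the layer $\tau f$, every $d\in\ell_2(\mathbb Z_{\ge0})$ produces $u\in\ell_2$ from rest. Since $A$ is Schur, $0$ is good. If $\tau$ is good, then by causality $\|u\|_2\le c\|d\|_2$ holds on every interval $[0,k]$. For the layer $\tau'f$, regard $(\tau'-\tau)f(x)$ as part of the disturbance. On every such interval,
\[
\|u\|_2\le c\|d\|_2+c|\tau'-\tau|\,\|K\|_1\|u\|_2.
\]
So $\tau'$ is good when $c|\tau'-\tau|\,\|K\|_1<1$, and finitely many steps show that $1$ is good. Every state can be reached from rest with a finitely supported $d$. Hence Theorem~\ref{th:exact}(b) holds.

Finally, assume~\eqref{eq:old}. Completing the square as in~\cite{Bolderman} gives, for complex $x$ and $w$,
\[
(Ax+Bw)^*P(Ax+Bw)-x^*Px\le-(1-\beta)\lambda_{\min}(Q)\|x\|_2^2+c_\beta|w|^2.
\]
For $x=[e^{-\jj\omega},\dots,e^{-\jj n\omega}]^T$ and $w=\alpha(\omega)$ we have $Ax+Bw=e^{\jj\omega}x$, so the left side vanishes. Thus $|\alpha(\omega)|^2>nK^TK\ge\|K\|_1^2$.
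\end{proof}

\section{Proof of Lemma~\ref{le:rearr}}
\label{app:rearr}
\begin{proof}
Set
\[
M'=\frac{2M}\nu,\qquad t=\frac1{4M'},\qquad h=\frac t{12}\Big(\frac{t^2}{2\pi}\Big)^m,\qquad\eta=\nu h.
\]

\emph{Step 1: level sets.} Since the weights sum to zero,
\[
\sum_k\ell_kg(x_k)=\int_\R\ \sum_{k:\,g(x_k)>y}\ell_k\,dy.
\]
It suffices to prove $\sum_{k:\,x_k\in U}\ell_k\ge0$ for each set $U=\{g>y\}$. This is clear if $U$ contains no point of negative weight, or if its complement contains no point of positive weight. Assume that neither is the case.

Define $\psi(x)=\sup\{s\in\R:x-se\in U\}$. The set $U$ is closed under adding nonnegative multiples of any $v$ with $\|v-e\|\le\nu$. Hence $\psi\ge0$ on $U$ and $\psi\le0$ off $U$. For $b=\|x-x'\|/\nu$, the vector $x'-x+be$ is such a multiple, so $\psi(x')\ge\psi(x)-b$. Therefore $\psi$ is finite and $(1/\nu)$--Lipschitz. Also $\psi(x+se)=\psi(x)+s$, so
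\[
\psi(X(\varphi))=\cos\varphi_1+\chi(\varphi),\qquad\chi(\varphi):=\psi\big(e'\sin\varphi_1+Y(\varphi_2,\dots,\varphi_m)\big).
\]
The function $\chi$ is $M'$--Lipschitz and invariant under the reflection $\varphi_1\mapsto\pi-\varphi_1$. Moving a point by at most $\eta$ changes $\psi$ by at most $h$.

\emph{Step 2: a cube on which $|\chi|<\cos\varphi_1$.} The angle associated with a point of negative weight in $U$ has $\cos\varphi_1\le h$ and $\psi(X(\varphi))\ge-h$, so $\chi\ge-2h$ there. This includes $k=H,H+1$, because $\cos\varphi_1^*=0$. Likewise, a point of positive weight outside $U$ gives an angle with $\chi\le2h$. By continuity, $|\chi(\bar\varphi)|\le2h$ for some $\bar\varphi$, and by reflection we may take $\cos\bar\varphi_1\ge0$.

If $\cos\bar\varphi_1<t$, move $\bar\varphi_1$ until $\cos\bar\varphi_1=t$, keeping the sign of its sine. The sine changes by at most $t^2$, so $\chi$ changes by at most $M't^2=t/4$. In either case we now have $\cos\bar\varphi_1\ge t$ and $|\chi(\bar\varphi)|\le2h+t/4$. On the cube $\mathcal Q$ of side $t^2$ centred at $\bar\varphi$, both $\cos\varphi_1$ and $\chi$ differ from their central values by at most $t/8$. Hence
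\begin{equation}
\label{eq:cube}
\cos\varphi_1\ge t/2,\qquad\cos\varphi_1-|\chi|\ge t/2-2h\ge2h\qquad\text{on }\mathcal Q.
\end{equation}

\emph{Step 3: averaging a minorant.} Let $\varrho(s)=\min\{1,\max\{0,s/h\}\}$ and
\[
G(\varphi)=\begin{cases}\cos\varphi_1\,\varrho(\chi+\cos\varphi_1-h),&\cos\varphi_1\ge0,\\ \cos\varphi_1\,\varrho(\chi+\cos\varphi_1+2h),&\cos\varphi_1<0.\end{cases}
\]
For $k<H$ we have $1_U(x_k)\cos\varphi_1^k\ge G(\varphi^k)$. Indeed, in the first case $\varrho>0$ forces $\psi(x_k)>0$, and thus $x_k\in U$. In the second case $x_k\in U$ forces $\varrho=1$. Consequently
\begin{equation}
\label{eq:minor}
\sum_{k:\,x_k\in U}\ell_k\ge\sum_{k<H}G(\varphi^k)-H\eta-2M.
\end{equation}
Pair each angle with its reflection. The mean of $G$ over the torus is then
\[
\int_{\cos\varphi_1\ge0}\cos\varphi_1\big[\varrho(\chi+\cos\varphi_1-h)-\varrho(\chi-\cos\varphi_1+2h)\big]\frac{d\varphi}{(2\pi)^m}.
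\]
The bracket is always at least $-1$, is nonnegative where $\cos\varphi_1\ge2h$, and equals $1$ on $\mathcal Q$ by~\eqref{eq:cube}. So the mean is at least $\frac t2(t^2/2\pi)^m-2h=4h$.

By Weyl's theorem~\cite{Kuipers}, the averages of a continuous function along the sequence $2k\omega$ converge to its mean over the torus. By the Arzel\`a--Ascoli theorem, the convergence is uniform over uniformly bounded, uniformly Lipschitz families. The functions $G(\varphi^0+\cdot)$ form such a family, with bounds depending only on $M'$ and $h$. So there is $H_0\ge M/h$, depending only on $\omega$, $\nu$ and $M$, such that $\sum_{k<H}G(\varphi^k)\ge3hH$ for $H\ge H_0$. The right side of~\eqref{eq:minor} is then at least $2hH-2M\ge0$.
\end{proof}

\section{Proof of Theorem~\ref{th:light}}
\label{app:light}
\begin{proof}
We first prove a claim in which the $\delta_\lambda$ need not be given by~\eqref{eq:vertex}. The numbers $\mu_\lambda$ and $\bar\mu$ are defined from them as before.

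\emph{Claim.} Under Assumption~\ref{as:nonres}, for each $\nu\in(0,1]$ there are $\varepsilon,c>0$ such that~\eqref{eq:rate} holds whenever $\|a-a^\circ\|,\|K\|,\|\delta_\lambda\|\le\varepsilon$ and
\begin{equation}
\label{eq:cone}
\delta_\lambda^Tv\ge K^T|v|\qquad\text{for all }\lambda\in\Lambda\text{ and }\|v-e_\lambda\|\le\nu.
\end{equation}

\emph{Step 1: modal coordinates.} Write $A_\circ=A(a^\circ)$ and $\upsilon(s)=[s^{n-1},\dots,1]^T$, so that $A_\circ\upsilon(s)=s\upsilon(s)-p_{a^\circ}(s)B$. For $\lambda\in\Lambda$, the polynomial identity $z_\lambda(\upsilon(s))=\lambda p_{a^\circ}(s)/(s-\lambda)$ defines a linear functional with
\[
z_\lambda(B)=\lambda,\qquad z_\lambda(A_\circ x)=\lambda z_\lambda(x),\qquad z_\lambda(\xi_\lambda)=1.
\]
We use the subscript $l$ for $\lambda_l=e^{\jj\omega_l}$ and the subscripts $\pm$ for $\pm1$. Terms with subscript $+$ or $-$ are zero when the corresponding root is absent. Let $\Pi$ be the spectral projector of $A_\circ$ for the roots inside the circle. For $s\in\{0,1\}$, put
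\[
X^s(x,\varphi)=\sum_{l=1}^m2|z_l(x)|\re(e^{\jj\varphi_l}\xi_l)+(-1)^sz_-(x)\xi_-+z_+(x)\xi_+.
\]
With $\omega=[\omega_1,\dots,\omega_m]^T$, $\varphi^0_l=\arg z_l(x)$ and $s=k\bmod2$, we have
\begin{equation}
\label{eq:torus}
A_\circ^kx=X^s(x,\varphi^0+k\omega)+A_\circ^k\Pi x.
\end{equation}
The auxiliary points $y^s(x):=X^s(x,\varphi^*)$ are Lipschitz and positively homogeneous in $x$, and $y^s(A_\circ^2x)=y^s(x)$.

\emph{Step 2: constants.} Let $R=1+2\sum_{\lambda\in\Lambda}\|\xi_\lambda\|$ and $\vartheta=\nu/(4R)$. Put $\vartheta_l=1$, $\vartheta_-=\vartheta$ and $\vartheta_+=\vartheta^2$. Apply Lemma~\ref{le:rearr} with $M=R+\max_l|1-\lambda_l^2|^{-1}$, once with each $\omega_l$ in the first position. Keep the smallest $\eta$ and the largest $H_0$. If $m=0$, take $\eta=H_0=1$. On the range of $\Pi$, choose a norm $\|\cdot\|_*\ge\|\cdot\|$ in which $A_\circ$ is a strict contraction. Fix $N=2H$ with $H\ge H_0$ so large that $A_\circ^N$ contracts this norm by at least a factor $2$. Define the norm
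\[
V_0(x)=\max\Big\{\max_{\lambda\in\Lambda}\vartheta_\lambda|z_\lambda(x)|,\ \frac2\eta\|\Pi x\|_*\Big\}.
\]
None of these choices depends on $\varepsilon$. Below, $o(1)$ refers to $\varepsilon\to0$ and is uniform in $a$, $K$, $\delta_\lambda$, $f\in\F$, $k\le N$ and $x_0$ with $V_0(x_0)=1$.

\emph{Step 3: a Lyapunov function that depends on the layer.} Let $g_\lambda(x)=\delta_\lambda^Tx-f(x)$. By~\eqref{eq:cone}, $g_\lambda$ is nondecreasing in every direction within $\nu$ of $e_\lambda$. Also $|g_\lambda(x)|\le2n\varepsilon\|x\|$. Define $\zeta_\lambda$ from $A(a+\delta_\lambda)$ and $\mu_\lambda$ as $z_\lambda$ was defined from $A_\circ$ and $\lambda$. Since $\lambda$ is simple, $\mu_\lambda=\lambda+o(1)$ and $\zeta_\lambda=z_\lambda+o(1)$, and both are real if $\lambda$ is real. We drop the subscript $\lambda$ where no confusion arises. From $T_f(x)=A(a+\delta_\lambda)x-Bg(x)$ we get
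\begin{equation}
\label{eq:modal}
\zeta(T_f(x))=\mu\big(\zeta(x)-g(x)\big).
\end{equation}
Define corrected coordinates by
\[
Z_l(x)=\zeta(x)-\sum_{s=0}^1\frac{\mu^{-s}g(y^s(x))}{1-\mu^{-2}},\qquad Z_-(x)=\zeta(x)-\frac{g(z_+(x)\xi_+)}{1-\mu^{-1}},
\]
and $Z_+=\zeta$. Let $V$ be $V_0$ with each $z_\lambda$ replaced by $Z_\lambda$.

Let $V_0(x_0)=1$ and $x_k=T_f^k(x_0)$. Then $x_k=A_\circ^kx_0+o(1)$, $Z_\lambda(x_k)=\lambda^kz_\lambda(x_0)+o(1)$ and $V(x_0)=1+o(1)$. Moreover, $\|A_\circ^k\Pi x_0\|\le\eta/2$. We show that, for small $\varepsilon$,
\begin{equation}
\label{eq:key}
\vartheta_\lambda|z_\lambda(x_0)|\ge\tfrac12\quad\Longrightarrow\quad|Z_\lambda(x_N)|\le|\mu_\lambda|^N|Z_\lambda(x_0)|.
\end{equation}
Put $D=Z(x_0)-\mu^{-N}Z(x_N)$ and $S=Z(x_0)+\mu^{-N}Z(x_N)=2z(x_0)+o(1)$. The conclusion of~\eqref{eq:key} is equivalent to $\re(D\bar S)\ge0$. By~\eqref{eq:modal},
\[
\zeta(x_0)-\mu^{-N}\zeta(x_N)=\sum_{k<N}\mu^{-k}g(x_k).
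\]

\emph{Step 4: nonreal modes.} Renumber so that $\lambda=\lambda_1$, and let $r=2|z_1(x_0)|\ge1$. Then $D=D_0+D_1$, where
\[
D_s=\sum_{i<H}\mu^{-s-2i}g(x_{s+2i})+\frac{\mu^{-s}}{1-\mu^{-2}}\Big[\mu^{-N}g\big(y^s(x_N)\big)-g\big(y^s(x_0)\big)\Big].
\]
By the geometric series, the $H+2$ coefficients in $D_s$ sum to zero exactly. Hence $\re(D_s\bar S)/r$ is a combination of values of $g$ with real weights that sum to zero. The weight of $x_k$ is
\[
\re(\mu^{-k}\bar S)/r=\cos(\varphi_1^0+k\omega_1)+o(1).
\]
The other two weights have modulus at most $|1-\lambda^2|^{-1}+o(1)\le M$.

Apply Lemma~\ref{le:rearr} to the function $g(r\,\cdot)$, the points divided by $r$, the map $X=X^s(x_0,\cdot)/r$ and the initial angle $\varphi^0+s\omega$. Here $e=e_\lambda$ and $e'=-\im\xi_\lambda$. The part $Y$ is $R$--Lipschitz, because $|z_l(x_0)|\le1\le r$. By~\eqref{eq:torus}, the points $x_k/r$ are within $\eta/2+o(1)$ of the required positions. Since $N$ is even, $y^s(x_N)=y^s(x_0)+o(1)$, and $y^s(x_0)/r=X(\varphi^*)$. All hypotheses hold for small $\varepsilon$, so $\re(D_s\bar S)\ge0$ for $s=0,1$.

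\emph{Step 5: real modes.} Let $\lambda=1$ and $|z_+(x_0)|\ge1/(2\vartheta^2)$. The other terms in~\eqref{eq:torus} have total norm at most $R/\vartheta$. So $x_k=z_+(x_0)v$ with $\|v-e_+\|\le2R\vartheta+o(1)\le\nu$. Since $g(0)=0$, this gives $z_+(x_0)g(x_k)\ge0$. As $\mu>0$ and $S$ has the sign of $z_+(x_0)$, we obtain $DS\ge0$.

Let $\lambda=-1$, $|z_-(x_0)|\ge1/(2\vartheta)$ and $\varsigma=\sign z_-(x_0)=\sign S$. Put $y_0=z_+(x_0)\xi_+$ and $y_N=z_+(x_N)\xi_+=y_0+o(1)$. Then
\[
D=\sum_{k<N}\mu^{-k}g(x_k)+\frac{\mu^{-N}g(y_N)-g(y_0)}{1-\mu^{-1}}.
\]
The coefficients sum to zero. After subtracting a constant from $g$ in this expression, we may therefore assume $\{g(y_0),g(y_N)\}=\{\pm\Delta\}$ with $\Delta\ge0$. For $y\in\{y_0,y_N\}$, \eqref{eq:torus} gives $x_k-y=(-1)^kz_-(x_0)v$ with $\|v-e_-\|\le2R\vartheta+o(1)\le\nu$. So $\varsigma(-1)^k(g(x_k)-g(y))\ge0$ for both choices of $y$, that is, $\varsigma(-1)^kg(x_k)\ge\Delta$. Since $\mu=-1+o(1)$, it follows that $\varsigma D\ge\Delta\,(N-1+o(1))\ge0$. This completes the proof of~\eqref{eq:key}.

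\emph{Step 6: proof of the claim.} The terms of $V(x_N)$ covered by~\eqref{eq:key} are at most $\bar\mu^NV(x_0)$. All other terms, including the one with $\Pi$, are at most $\frac12+o(1)$, whereas $\bar\mu^NV(x_0)=1+o(1)$. For small $\varepsilon$ we therefore have
\[
V\big(T_f^N(x)\big)\le\bar\mu^NV(x),\qquad\tfrac12V_0(x)\le V(x)\le2V_0(x)
\]
whenever $V_0(x)=1$. Replacing $f$ by $f(b\,\cdot)/b\in\F$, $b>0$, replaces $T_f$ and $V$ by $T_f(b\,\cdot)/b$ and $V(b\,\cdot)/b$. So these bounds hold for all $x$. Iterate them, and use the Lipschitz constant $L$ and $\bar\mu\ge\frac12$ for the remaining fewer than $N$ steps. This gives~\eqref{eq:rate} and proves the claim.

\emph{Part (i).} Let $\nu=\min\{1,\min_{\lambda,i}|e_{\lambda,i}|\}$. The vectors~\eqref{eq:vertex} satisfy~\eqref{eq:cone} with equality, so~\eqref{eq:rate} holds. If $\bar\mu<1$, Theorem~\ref{th:exact} gives absolute ISS. If $|\mu_\lambda|\ge1$, the controller with the layer $\delta_\lambda^Tx$ is not ISS.

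\emph{Part (ii).} Fix $\lambda\in\Lambda$ and take $\varepsilon$ from (i). Since $e_\lambda$ is the gradient of $\log|\lambda|$, there is $t\in(0,\varepsilon]$ such that, for each $i$, adding $t\sign e_{\lambda,i}$ to $a_i^\circ$ produces a root of modulus greater than one. By continuity, this remains true for all $a$ in a neighbourhood of $a^\circ$ of radius at most $\varepsilon$. For such $a$, linear stability forces $\|K\|<t$ and $\bar\mu<1$, so (i) gives absolute ISS. The converse always holds.

\emph{Part (iii).} We have $e_\lambda\ne0$: this is clear for real $\lambda$, and otherwise two consecutive entries of $\xi_\lambda$ have a nonreal ratio. Let $\nu\le\min\{1,\min_\lambda\|e_\lambda\|/2\}$. For $\|v-e_\lambda\|\le\nu$, the vector~\eqref{eq:vertex} satisfies $\delta_\lambda^Tv\ge K^T|v|-2\nu\|K\|_1$. Choose $i$ with $|e_{\lambda,i}|=\|e_\lambda\|$, and add $4\nu\|K\|_1/e_{\lambda,i}$ to the $i$th entry of $\delta_\lambda$. The new vector satisfies~\eqref{eq:cone}, because $v_i/e_{\lambda,i}\ge\frac12$. A simple root is locally Lipschitz in the coefficients, so the modification changes $\bar\mu$ by at most $C\nu\|K\|$, with $C$ depending only on $a^\circ$. Choose $\nu$ with $C\nu\le\sigma$, and take $\varepsilon$ so small that the claim applies to the new vectors.
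\end{proof}

\begin{thebibliography}{99}
\bibitem{Bolderman} M.~Bolderman, H.~Butler, S.~Koekebakker, E.~van Horssen, R.~Kamidi, T.~Spaan--Burke, N.~Strijbosch, M.~Lazar, Physics--guided neural networks for feedforward control with input--to--state--stability guarantees, arXiv:2301.08568 (2023).
\bibitem{Bonassi} F.~Bonassi, M.~Farina, R.~Scattolini, Stability of discrete-time feed-forward neural networks in NARX configuration, IFAC-PapersOnLine 54~(7) (2021) 547--552.
\bibitem{Molchanov} A.~P. Molchanov, Ye.~S. Pyatnitskiy, Criteria of asymptotic stability of differential and difference inclusions encountered in control theory, Systems Control Lett. 13 (1989) 59--64.
\bibitem{DAmico} W.~D'Amico, A.~La Bella, M.~Farina, An incremental input-to-state stability condition for a generic class of recurrent neural networks, arXiv:2210.09721 (2022).
\bibitem{Pauli} P.~Pauli, D.~Gramlich, J.~Berberich, F.~Allg\"ower, Linear systems with neural network nonlinearities: Improved stability analysis via acausal Zames--Falb multipliers, arXiv:2103.17106 (2021).
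\bibitem{Ravasio} D.~Ravasio, C.~Sbardi, Y.~Li, M.~Farina, A.~Ballarino, Physics-informed structured learning of a class of recurrent neural networks with guaranteed properties, arXiv:2603.25574 (2026).
\bibitem{Zhang} Y.~Zhang, R.~Wang, I.~R. Manchester, Robustly invertible nonlinear dynamics and the BiLipREN: From inversion-based control to generative trajectory modelling, arXiv:2607.10026 (2026).
\bibitem{Zames} G.~Zames, P.~L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968) 89--108.
\bibitem{Willems} J.~C. Willems, R.~W. Brockett, Some new rearrangement inequalities having application in stability analysis, IEEE Trans. Automat. Control 13 (1968) 539--549.
\bibitem{VanScoy} B.~Van Scoy, L.~Lessard, Absolute stability via lifting and interpolation, arXiv:2209.06412 (2022).
\bibitem{Kharitenko} A.~Kharitenko, Existence of stable Lur'e systems for which the O'Shea--Zames--Falb stability test fails, arXiv:2607.23599 (2026).
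\bibitem{Safonov} M.~G. Safonov, V.~V. Kulkarni, Zames--Falb multipliers for MIMO nonlinearities, Int. J. Robust Nonlinear Control 10 (2000) 1025--1038.
\bibitem{Heath} W.~P. Heath, J.~Carrasco, M.~de la Sen, Second-order counterexamples to the discrete-time Kalman conjecture, Automatica 60 (2015) 140--144.
\bibitem{Seiler} P.~Seiler, J.~Carrasco, Construction of periodic counterexamples to the discrete-time Kalman conjecture, IEEE Control Syst. Lett. 5 (2021) 1291--1296.
\bibitem{Cima} A.~Cima, A.~Gasull, F.~Ma\~nosas, On the global asymptotic stability of difference equations satisfying a Markus--Yamabe condition, Publ. Mat., extra volume (2014) 167--178.
\bibitem{Jiang} Z.-P. Jiang, Y.~Wang, Input-to-state stability for discrete-time nonlinear systems, Automatica 37 (2001) 857--869.
\bibitem{Taylor} A.~B. Taylor, J.~M. Hendrickx, F.~Glineur, Exact worst-case performance of first-order methods for composite convex optimization, SIAM J. Optim. 27 (2017) 1283--1313.
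\bibitem{Gurvits} L.~Gurvits, Stability of discrete linear inclusion, Linear Algebra Appl. 231 (1995) 47--85.
\bibitem{Jury} E.~I. Jury, B.~W. Lee, On the stability of a certain class of nonlinear sampled-data systems, IEEE Trans. Automat. Control 9 (1964) 51--61.
\bibitem{Sanders} J.~A. Sanders, F.~Verhulst, J.~Murdock, Averaging Methods in Nonlinear Dynamical Systems, 2nd ed., Springer, 2007.
\bibitem{Kamae} T.~Kamae, U.~Krengel, G.~L. O'Brien, Stochastic inequalities on partially ordered spaces, Ann. Probab. 5 (1977) 899--912.
\bibitem{McShane} E.~J. McShane, Extension of range of functions, Bull. Amer. Math. Soc. 40 (1934) 837--842.
\bibitem{Megretski} A.~Megretski, A.~Rantzer, System analysis via integral quadratic constraints, IEEE Trans. Automat. Control 42 (1997) 819--830.
\bibitem{Kuipers} L.~Kuipers, H.~Niederreiter, Uniform Distribution of Sequences, Wiley, 1974.
\end{thebibliography}

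\end{document}
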